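# The Price of Delay-Proof Edge Caching: Three Quarters of the Saving, or Twice the Cache

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cache that learns miss costs by measuring them rewards content providers for being slow. Since cached items are rarely measured, a provider can hold a cache slot almost permanently by delaying a vanishing fraction of its requests. We determine how much of the benefit of cost-aware caching survives when providers can add delay but cannot alter requests, and no payments are used. For unit-size items, we design a policy under which no pattern of added delays, however adaptive or coordinated, lowers the expected cost of any item. Consider any sequence of requests and bounded miss costs fixed in advance. With honest providers, the policy obtains 3/4 of the saving of the best static cache, and its cost is at most that of the best static cache of half the size. Both guarantees hold up to $O((Kn)^{2/3})$ for capacity $K$ and horizon $n$. When costs are private, neither constant can be improved by any policy in any ex post equilibrium, even with independent requests and two-valued costs. For i.i.d. workloads and incentives that hold up to $o(n)$, we also find the exact worst-case cost ratio against a static cache of each size $h\le K$.**

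## I. Introduction

An edge cache should favor items that are expensive to fetch. Fetching costs are seldom known, so they have to be measured, and a measurement is available only on a miss. Quan, Eryilmaz and Shroff [1] formulated this learning problem and solved it for independent requests and two-valued random costs. Their KL-LCB policy attains the optimal logarithmic regret. It misses each item of the optimal set only $O(\log n)$ times in $n$ requests.

This efficiency creates a difficulty when the cache is shared. Miss latency is partly controlled by the content provider, who can always answer more slowly. Suppose that a provider slows its responses enough to enter the optimal set. Its users then suffer $O(\log n)$ delayed responses and are spared $\Theta(n)$ misses. The same effect discourages investment, because a provider that speeds up its origin may lose its slot.

We therefore ask: *how well can a cache use miss costs that it must learn from the parties who benefit from being cached?*

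Call a policy *delay-proof* if added delays never lower the expected cost of any item. Policies that ignore costs are delay-proof, but they may obtain an arbitrarily small fraction of the optimal saving. We show that the best possible fraction is exactly 3/4. The following results concern unit-size items, static benchmarks, and requests that providers do not control.

- We show that low regret is itself the vulnerability. In the model of [1] with distinct popularities, let each provider choose a constant rate of slow responses. In every equilibrium, any policy with sublinear regret caches the most popular items, whatever their costs (see Section III).
- We prove that no policy, in any ex post equilibrium with private costs, guarantees more than 3/4 of the optimal saving. Nor can it match an optimal cache of size $h$ with fewer than $2h$ slots. For large caches, the same limits hold for Bayesian equilibria (see Section IV).
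- We attain both limits, up to $O((Kn)^{2/3})$, with one exactly delay-proof policy. It keeps one counter per item, never prefetches, and needs no statistical assumption on the workload (see Section V-A). It extends to unequal sizes, against a benchmark whose capacity is reduced by less than the largest item size (see Section VI).
- For i.i.d. workloads and incentives that hold up to $o(n)$, we prove that the optimal cost ratio of a cache of size $K$ against a static cache of size $h\le K$ is exactly
$$\rho(K,h)=\sup_{m\in\mathbb N,\;m>K}\frac{(m-K)(m+1)}{(m-h)(m-h+1)}\tag{1}$$
(see Sections IV and V-D).

**Related Works:** Classical cost-aware policies take miss costs as given [2], [3]. Unknown costs are learned in [1] for independent requests and in [4] for adversarial requests. No-regret caching for arbitrary requests is studied in [5], [6]. In these works, nobody chooses the costs strategically. FairRide [11] addresses a different manipulation, in which users issue spurious requests.

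The closest earlier result is due to Koutsoupias [7]. One task is assigned without payments to one of $N$ machines, and a machine that overstates its cost must bear the stated cost. He proves that the optimal truthful ratio is $(N+1)/2$. This corresponds to the one-shot case $N=K+1$, $h=K$ of our problem, with costs declared rather than learned. Our lower bound extends his comparison of neighboring cost vectors, and our lottery in Section V-D reduces to his mechanism in that case. Giannakopoulos, Koutsoupias and Kyropoulou [8] show that equalizing expected costs is truthful in his model. Related one-shot mechanisms with monitoring appear in [9], [10]. To our knowledge, the constants 3/4 and 2, formula (1), and exact delay-proofness under adaptive manipulation of miss-only feedback are new.

Bandit algorithms are known to be vulnerable to strategic arms [12] and to small corruptions [13]. Monotone bandit rules have been used to build truthful mechanisms with payments [14].

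We also borrow several tools: balancing incurred costs [15], following a perturbed leader [16], randomized rounding of observations [17], and priority sampling [18]. The inequality $1-a+a^2\ge3/4$ and the comparison with doubled resources are familiar from the analysis of selfish behavior in networks [19], [20].

## II. Problem Formulation

### A. System Model

There are $N$ unit-size items and an initially empty cache of capacity $K$, with $1\le K<N$. At time $t=1,\dots,n$, item $R_t$ is requested. A hit costs nothing. An item can be admitted only immediately after a miss on it, and it can be evicted at any time.

Request $t$ has a *natural cost* $X_t\in[0,1]$. If it is a miss, the provider of $R_t$ chooses a *realized cost* $X'_t\ge X_t$. A provider is *honest* if it always chooses $X'_t=X_t$. The policy observes only the requests and the realized costs of misses. Define
$$Cost_i=\mathbb E\sum_{t=1}^n X'_t\,\mathbf 1(R_t=i\text{ and request }t\text{ is a miss}),\qquad Cost=\sum_i Cost_i .$$
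The provider of item $i$ wants to minimize $Cost_i$, and the operator wants to minimize $Cost$.

We consider three classes of workloads.

- In an *arbitrary* workload, $(R_t,X_t)_{t\le n}$ is any sequence fixed in advance.
- In an *i.i.d.* workload, the pairs $(R_t,X_t)$ are i.i.d. Item $i$ has popularity $p_i$ and mean natural cost $\gamma_i$, and we write $v_i=p_i\gamma_i$.
- A *two-tier* workload is an i.i.d. workload in which the natural cost of item $i$ is $1$ with probability $q_i\in(0,1)$ and $c\in(0,1)$ otherwise. This is the model of [1], normalized so that hits are free.

### B. Benchmarks and Incentives

Let $W_i=\mathbb E\sum_t X_t\mathbf 1(R_t=i)$ be the natural cost of never caching item $i$. Let $\mathrm{Top}_h(\cdot)$ denote the sum of the $h$ largest coordinates of a vector. With honest providers, the best static cache of size $h$ saves $\mathrm{Top}_h(W)$. We put
$$OPT_h=\sum_iW_i-\mathrm{Top}_h(W),\qquad Saving=\sum_iW_i-Cost .$$
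The regret of [1] is $Cost-OPT_K$ with honest providers.

A *manipulation* is any joint rule for choosing the realized costs. It may use the entire workload, including its future, and everything that the policy has done or drawn so far. It cannot use the policy's future random draws.

**Definition 1.** A policy is *delay-proof* if, for every workload, every manipulation and every item $i$, $Cost_i$ is at least its value when all providers are honest.

Under a delay-proof policy, honesty is an equilibrium, and every provider weakly prefers it to every other outcome. This remains true if providers own several items or form coalitions. Moreover, lowering natural costs never raises the expected cost of any item.

## III. Motivations and Challenges

### A. Motivation: Low Regret Leads Back to Popularity

In a two-tier workload, provider $i$ can imitate any parameter $q'_i\in[q_i,1)$ by randomly slowing its fast responses. Consider the game in which each provider chooses such a $q'_i$. Call a profile an equilibrium if no unilateral change gains more than $o(n)$.

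**Proposition 1.** *Let $p_1>\dots>p_N>0$. Suppose that a policy has regret $o(n)$ for every parameter vector $q$. In every equilibrium of this game, each of the items $1,\dots,K$ is cached for all but $o(n)$ time slots in expectation.*

*Proof.* Fix $i\le K$ and the choices of the other providers. By taking $q'_i$ close to $1$, provider $i$ obtains an apparent value $v'_i>p_{K+1}$. Every $j>K$ has $v'_j\le p_{K+1}$. A cache without $i$ has a free slot or contains some $j>K$, so it incurs regret at least $v'_i-p_{K+1}$ per slot on the apparent instance. Hence this choice gives $Cost_i=o(n)$, and so $Cost_i=o(n)$ in equilibrium. Finally, each slot in which $i$ is uncached contributes at least $p_ic$ to $Cost_i$. ∎

For example, take $N=2K$ nearly equally popular items. Let the more popular half have mean cost close to $c$, and the other half close to $1$. In equilibrium, the cache obtains at most about a fraction $c$ of the optimal saving.

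### B. Key Challenge: Adaptive Delays

Estimating the costs and passing the estimates to a truthful one-shot mechanism is not enough. A provider can be slow while it is measured and fast afterwards, so it need not bear the cost that it appears to have. Our policies therefore grant priority only for cost that has actually been incurred. The challenge is to do this without losing too much, since an item stops earning priority as soon as it is cached.

## IV. Lower Bound

The lower bound covers all policies, including those whose equilibria involve deliberate delays.

For $H\ge2$, let $\mathcal F(N,H)$ be the following family of two-tier workloads. All popularities equal $1/N$, and $c=1/(4H)$. Each provider has a private *type*, either *low*, with $\gamma_i=1/(2H)$, or *high*, with $\gamma_i=1/2$. The policy may know the family and $n$.

A provider's strategy may use $n$, its own type, the natural costs of its own misses, private randomness, and the public history of requests, cache contents and realized costs. Consider a policy and a strategy profile for each $n$.

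- They form an *asymptotic ex post equilibrium* if, for every type vector, no provider gains more than $o(n)$ by deviating.
- For a prior on the types, they form an *asymptotic Bayesian equilibrium* if the same holds in expectation given the provider's own type.

**Theorem 1.** *Let $\epsilon>0$.*

*(a) For every $K$, there is a family $\mathcal F(N,2)$ in which every asymptotic ex post equilibrium has a type vector with*
$$\liminf_{n\to\infty}\ Saving/\mathrm{Top}_K(W)\le 3/4+\epsilon .$$

*(b) For all $1\le h\le K$, there is a family $\mathcal F(N,H)$ in which every asymptotic ex post equilibrium has a type vector with*
$$\limsup_{n\to\infty}\ Cost/OPT_h\ge\rho(K,h)-\epsilon .$$

*(c) Let $\theta\in(1/2,1)$, and let $K$ be sufficiently large. For each inequality below, there are a family and an i.i.d. prior under which it holds in every asymptotic Bayesian equilibrium:*
$$\limsup_{n\to\infty}\frac{\mathbb E[Saving]}{\mathbb E[\mathrm{Top}_K(W)]}\le\frac34+\epsilon,\qquad \liminf_{n\to\infty}\frac{\mathbb E[Cost]}{\mathbb E[OPT_{\lceil\theta K\rceil}]}\ge\frac1{4\theta(1-\theta)}-\epsilon .$$

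The proof is in Appendix A. We record three properties of $\rho$.

- In (1), the numerator minus the denominator equals $(2h-K)m-(h^2-h+K)$, and the fraction tends to $1$ as $m\to\infty$. Thus $\rho(K,h)=1$ if $K\ge2h$, and $\rho(K,h)>1$ otherwise.
- At equal capacities, $\rho(K,K)=(K+2)/2$.
- For $h<K<2h$, the fraction is at most $m(m-K)/(m-h)^2\le K^2/(4h(K-h))$. Taking $m$ near $hK/(2h-K)$ shows that $\rho(K,h)\to1/(4\theta(1-\theta))$ as $K\to\infty$ with $h/K\to\theta\in(1/2,1)$.

## V. Optimal Delay-Proof Edge Caching

### A. The Perturbed Bill Policy

The policy keeps an integer *bill* $B_i$, which records the realized cost of item $i$ with randomized rounding. It favors the items with the largest bills. For a perturbation vector $Z$, let $G(B,Z)$ be the set of the $K$ items with the largest $B_i+Z_i$, with ties broken by index. For $n\ge K$, set
$$\ell=\lceil (Kn)^{1/3}\rceil,\qquad \Lambda=n^{2/3}K^{-1/3},\qquad \Delta_n=9(Kn)^{2/3}.$$

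**Algorithm 1: Perturbed Bill Policy**

1. Initialize $B=0$ and the cache content $\mathcal C=\emptyset$. Divide time into epochs of $\ell$ slots.
2. At the start of each epoch, draw $Z_1,\dots,Z_N$ independently and uniformly from $[0,\Lambda]$. Set $\mathcal C\leftarrow\mathcal C\cap G(B,Z)$.
3. On a miss for item $i$ at time $t$:
   - observe $X'_t$, and then draw $\xi_t$ uniformly from $[0,1)$;
   - set $B_i\leftarrow B_i+\lfloor X'_t+\xi_t\rfloor$;
   - set $\mathcal C\leftarrow(\mathcal C\cup\{i\})\cap G(B,Z)$.
4. On a hit, change nothing.

The policy makes no attempt to estimate the costs hidden by hits. Crediting an item with those costs is what allows a few slow responses to buy many hits.

### B. Performance Guarantee and Optimality

Define
$$\beta(K,h)=\begin{cases}1,&K\ge2h,\\ K^2/(4h(K-h)),&h<K<2h,\\ K+1,&h=K.\end{cases}$$

**Theorem 2.** *Algorithm 1 is delay-proof. With honest providers, on every arbitrary or i.i.d. workload of length $n\ge K$,*
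$$Saving\ge\tfrac34\,\mathrm{Top}_K(W)-\Delta_n ,$$
*and for every $1\le h\le K$,*
$$Cost\le\beta(K,h)\,OPT_h+\frac{h}{\max\{K-h,1\}}\,\Delta_n .$$
*In particular, $Cost\le OPT_h+\Delta_n$ whenever $K\ge2h$.*

By Theorem 1, the fraction 3/4 and the threshold $K=2h$ are optimal for every cache size. The ratio $\beta$ is optimal in the limit of large caches with $h/K\to\theta<1$, and it is within a factor of two of optimal when $h=K$. The additive terms do not depend on $N$.

Thus the two constants are the same in very different settings. The lower bound allows approximate incentives and uses only two-tier workloads. The policy gives exact incentives against coalitions on arbitrary workloads.

### C. Proof of Theorem 2

The draw $\xi_t$ is independent of $X'_t$ and of the past, and $\mathbb E\lfloor x+\xi_t\rfloor=x$. Hence, under any manipulation, the final bills satisfy
$$\mathbb E[B_i(n)]=Cost_i .\tag{2}$$
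We need three lemmas, which are proved in Appendices B and C.

**Lemma 1.** *Run Algorithm 1 twice with the same workload and random draws, once honestly and once under a manipulation. The respective bills satisfy $B_i\le B'_i$ for all items at all times.*

The next two lemmas concern the honest run on an arbitrary workload. The first says that no bill gets far ahead of the others.

**Lemma 2.** *At least $K+1$ items $j$ satisfy $B_j(n)\ge\max_iB_i(n)-\Lambda-1$.*

Put $\lambda=\mathbb E[\max_iB_i(n)]$ and $a_i=Cost_i/W_i\in[0,1]$, with $0/0=0$.

**Lemma 3.** $\displaystyle K\lambda\le\sum_{i=1}^Na_i(1-a_i)W_i+\Delta_n .$

This is the central inequality. The largest bills can grow only through items that are sometimes cached and sometimes missed, and such items also produce savings.

*Proof of Theorem 2.* Lemma 1 and (2) give delay-proofness. For the other claims, fix an arbitrary workload and a set $S$ of items. By (2), $a_iW_i\le\lambda$ for every $i$.

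*Saving.* Let $|S|=K$. Lemma 3 gives
$$\sum_{i\in S}a_iW_i\le K\lambda\le\sum_{i\in S}a_i(1-a_i)W_i+\sum_{i\notin S}(1-a_i)W_i+\Delta_n .$$
The items outside $S$ therefore save at least $\sum_{i\in S}a_i^2W_i-\Delta_n$. Consequently,
$$Saving\ge\sum_{i\in S}(1-a_i+a_i^2)W_i-\Delta_n\ge\frac34\sum_{i\in S}W_i-\Delta_n .$$

*Cost for $h<K$.* Let $|S|=h$ and $r=h/(K-h)$. The items in $S$ contribute at most $h\lambda$ to the sum in Lemma 3, so
$$(K-h)\lambda\le\sum_{i\notin S}a_i(1-a_i)W_i+\Delta_n .$$
It follows that
$$Cost\le h\lambda+\sum_{i\notin S}a_iW_i\le\sum_{i\notin S}\big(a_i+ra_i(1-a_i)\big)W_i+r\Delta_n .$$
The maximum of $a+ra(1-a)$ on $[0,1]$ is $1$ if $r\le1$, and $(1+r)^2/(4r)$ otherwise. In both cases it equals $\beta(K,h)$.

*Cost for $h=K$.* Let $|S|=K$. One of the items in Lemma 2 lies outside $S$, so (2) gives $\lambda\le\sum_{i\notin S}W_i+\Lambda+1$. Hence
$$Cost\le(K+1)\sum_{i\notin S}W_i+K(\Lambda+1),$$
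and $K(\Lambda+1)\le\Delta_n$.

Choosing $S$ optimally proves the claims for arbitrary workloads. For fixed $S$, the final bounds are linear in $W$. Averaging them over the workload proves the i.i.d. case. ∎

### D. The Exact Cost Ratio for I.I.D. Workloads

A second policy closes the remaining gap between $\beta$ and $\rho$. It needs an i.i.d. workload, and its incentive guarantee holds up to $o(n)$.

**Algorithm 2: Priority Lottery Policy**

1. Divide time into epochs of $L=\lceil n^{2/3}\rceil$ slots. In the first epoch, let $G=\emptyset$.
2. At the start of each later epoch, draw $U_1,\dots,U_N$ independently and uniformly from $(0,1)$. Let $G$ be the $K$ items with the largest $U_iV_i$, with ties broken by index. Evict all items outside $G$.
3. During an epoch, admit a missed item exactly when it belongs to $G$.
4. At the end of an epoch, replace the score $V_i$ of each $i\notin G$ by its total realized cost in that epoch divided by $L$. Keep the other scores.

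Let $\delta_n=3L+n\sqrt{\log(2Nn)/(2L)}=O\big(n^{2/3}\sqrt{\log(Nn)}\big)$.

**Theorem 3.** *Under Algorithm 2, on every i.i.d. workload, no manipulation lowers any $Cost_i$ by more than $2\delta_n$. With honest providers, for all $1\le h\le K$,*
$$Cost\le\rho(K,h)\,OPT_h+N\delta_n,\qquad Saving\ge\tfrac34\,\mathrm{Top}_K(W)-N\delta_n .$$

Honesty is thus an asymptotic ex post equilibrium. By Theorem 1(b), this one policy attains the optimal ratio for all $h$ simultaneously.

For $v\in[0,\infty)^N$, let $\tau_i$ be the $K$-th largest of $\{U_jv_j:j\ne i\}$. In a lottery with scores $v$, the expected cost of item $i$ is
$$f_i(v)=v_i\,\mathbb P[i\notin G]=\mathbb E[\min\{v_i,\tau_i\}] .\tag{3}$$

**Lemma 4.** *For all $v\in[0,\infty)^N$ and $1\le h\le K$,*
$$\sum_if_i(v)\le\rho(K,h)\Big(\sum_iv_i-\mathrm{Top}_h(v)\Big),\qquad\sum_i\big(v_i-f_i(v)\big)\ge\tfrac34\mathrm{Top}_K(v).$$

**Lemma 5.** *Run Algorithm 2 on an i.i.d. workload with $v_i=p_i\gamma_i$. Under any manipulation, $Cost_i\ge nf_i(v)-\delta_n$. With honest providers, $Cost_i\le nf_i(v)+\delta_n$.*

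These lemmas are proved in Appendices D and E. Since $W=nv$, they imply Theorem 3.

## VI. Discussion and Generalization

### A. Non-identical Data Sizes

Let item $i$ have integer size $s_i$, with $1\le s_i\le s\le K<\sum_is_i$, and put $K'=K-s+1$. In Algorithm 1, rank the items by $B_i/s_i+Z_i$. Let $G$ be the longest prefix of this ranking that fits in the cache.

**Corollary 1.** *This policy is delay-proof. With honest providers, on every arbitrary or i.i.d. workload of length $n\ge K$:*

- *$Saving\ge\frac34\sum_{i\in S}W_i-\Delta_n$ for every set $S$ of total size at most $K'$;*
- *$Cost\le\sum_{i\notin S}W_i+\Delta_n$ for every set $S$ of total size at most $K'/2$.*

The proof is in Appendix F.

### B. Scope of the Results

The performance guarantees describe the honest equilibrium. We do not exclude other equilibria, although under Algorithm 1 none of them is better for any provider.

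The lower bound uses the privacy of costs. If providers know each other's costs, Nash equilibria can do better, as shown for the one-shot single-task problem in [8]. Our policies also do not protect against spurious requests.

We do not claim that the additive terms are optimal. It remains open whether an exactly delay-proof policy can attain $\rho(K,h)$ for every finite $K<2h$.

## VII. Conclusion

When miss costs are private and can be inflated, the best saving that a cache can guarantee is three quarters of the static optimum. Twice the capacity is necessary and sufficient to remove the loss, up to sublinear terms. One policy attains both limits on arbitrary workloads, and no provider can gain from delay under it. It ranks items by the miss cost that they have actually incurred.

## Appendix A: Proof of Theorem 1

Measure costs in units of $n/(2HN)$. Then $W_i=1$ for a low item and $W_i=H$ for a high item. When $A$ is the set of high items, let $u_i(A)$ be the equilibrium cost of item $i$, and let $x_i(A)$ be the expected fraction of slots in which it is uncached.

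An honest provider pays at most $H$, so equilibrium costs are bounded as $n\to\infty$. Every sequence of horizons therefore has a subsequence along which all these quantities converge. We work with the limits. The capacity constraint and the independence of $(R_t,X_t)$ from the past give
$$\sum_i\big(1-x_i(A)\big)\le K,\qquad u_i(A)\ge\begin{cases}x_i(A),&i\notin A,\\ Hx_i(A),&i\in A.\end{cases}\tag{4}$$

A low provider can imitate a high one. It treats each natural cost $c$ as $1$ with probability $(q_{\rm high}-q_{\rm low})/(1-q_{\rm low})$, and it applies the high type's strategy to the resulting costs. This is feasible, and it reproduces the distribution of the entire public history under the high type. In an asymptotic ex post equilibrium, therefore,
$$u_i(A)\ge u_i(A\setminus\{i\})\qquad(i\in A).\tag{5}$$

Let $A$ be a uniformly random $h$-set, and let $i$ be uniform in $A$. Then $A'=A\setminus\{i\}$ is a uniform $(h-1)$-set, and $i$ is uniform outside $A'$. Thus (5) implies
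$$\mathbb E\sum_{i\in A}u_i(A)\ge\frac{h}{N-h+1}\,\mathbb E\sum_{i\notin A'}u_i(A').\tag{6}$$

**Part (a).** Take $H=2$ and $h=K$. By (4), $\sum_{i\notin A'}u_i(A')\ge(N-K+1)-K$. By (6), some $K$-set $A$ has
$$T:=\sum_{i\in A}u_i(A)\ge K-\frac{K^2}{N-K+1}.$$
For this $A$, (4) gives $\sum_{i\in A}x_i(A)\le T/2$. The low items therefore pay at least $N-K-T/2$. Since $\sum_iW_i=N+K$, the saving is at most $2K-T/2$. Dividing by $\mathrm{Top}_K(W)=2K$ gives at most
$$\frac34+\frac{K}{4(N-K+1)} .$$
Take $N$ large.

**Part (b).** Choose $N>K$ so that the fraction in (1) at $m=N$ exceeds $\rho(K,h)-\epsilon/2$. Put $M=N-h$. Let $r$ be the largest limiting value of $Cost/OPT_h$ over all type vectors.

If $|A|\le h$, then $OPT_h=M$. By (4), $\sum_{i\in A}x_i(A)\le rM/H$, and hence
$$\sum_{i\notin A}u_i(A)\ge N-K-rM/H .$$
Apply this to both $A$ and $A'$, and use (6). We obtain
$$rM\ge\Big(N-K-\frac{rM}H\Big)\Big(1+\frac h{M+1}\Big),$$
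that is,
$$r\Big(1+\frac{N+1}{H(M+1)}\Big)\ge\frac{(N-K)(N+1)}{M(M+1)} .$$
Take $H$ large.

**Part (c).** Let each item be high independently with probability $a=h/N$. Let $u^{\rm lo}$ and $u^{\rm hi}$ be the averages over $i$ of the expected cost of item $i$, given that it is low or high. Since types are independent, the imitation argument gives $u^{\rm lo}\le u^{\rm hi}$. By (4),
$$1-\frac KN\le(1-a)u^{\rm lo}+\frac aHu^{\rm hi}\le\Big(1-a+\frac aH\Big)\big((1-a)u^{\rm lo}+au^{\rm hi}\big).$$
The second inequality holds because its two sides differ by $a(1-a)(1-1/H)(u^{\rm hi}-u^{\rm lo})\ge0$. Therefore
$$\mathbb E[Cost]\ge\frac{N-K}{1-a+a/H}.\tag{7}$$
We also have $\mathbb E\big||A|-h\big|\le\sqrt h$.

For the saving, take $H=2$, $h=K$ and $N=K^2$. Then (7) is at least $(N-K)(1+1/(2K))=N-K+(K-1)/2$. Hence $\mathbb E[Saving]\le(3K+1)/2$, while $\mathbb E[\mathrm{Top}_K(W)]\ge2K-\sqrt K$.

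For the cost, take $h=\lceil\theta K\rceil$, $N=\lceil K\theta/(2\theta-1)\rceil$ and $H=K^{1/4}$. Then $\mathbb E[OPT_h]\le N-h+H\sqrt h$. By (7), as $K\to\infty$ the ratio is at least
$$(1-o(1))\frac{N(N-K)}{(N-h)^2}\longrightarrow\frac1{4\theta(1-\theta)} .\qquad∎$$

## Appendix B: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Primes denote the manipulated run. We maintain, for every item $i$, the invariant
$$B_i\le B'_i,\qquad\text{and}\qquad\big(B_i=B'_i\text{ and }i\in\mathcal C'\big)\ \Rightarrow\ i\in\mathcal C .\tag{8}$$
It holds initially. Split each request into two operations. *Serving* updates the bill on a miss and provisionally adds the requested item to the cache. *Pruning* intersects the cache with $G$. Pruning after a hit changes nothing, so we may assume that both runs prune after every request and at the start of every epoch.

Consider pruning. If $B_i=B'_i$ and $i\in G(B',Z)$, then $i\in G(B,Z)$, because no competitor has a larger bill in the honest run. Thus pruning preserves (8).

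Now consider serving item $i$. Other items are unaffected, and afterwards $i$ belongs to both caches. It remains to compare the bills.

- If $B_i<B'_i$ beforehand, then $B_i+1\le B'_i$ by integrality. The honest increment is at most $1$, since $X_t+\xi_t<2$.
- If $B_i=B'_i$ and the honest run hits, then $B_i$ does not change.
- If $B_i=B'_i$ and the honest run misses, then the manipulated run also misses, by (8). Its increment is $\lfloor X'_t+\xi_t\rfloor\ge\lfloor X_t+\xi_t\rfloor$.

In each case $B_i\le B'_i$ afterwards. ∎

*Proof of Lemma 2.* Let $i$ have the largest final bill. If it missed at most once, then $B_i(n)\le1$, and all $N$ items qualify. Otherwise, $i$ was pruned between its last two misses, at a moment when its bill was at least $B_i(n)-1$. At that moment, $K$ other items had $B_j+Z_j\ge B_i+Z_i$, and so $B_j\ge B_i(n)-1-\Lambda$. Bills never decrease, so these $K$ items and $i$ qualify. ∎

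## Appendix C: Proof of Lemma 3

Define the potential $\Phi(B)=\mathbb E_Z[\mathrm{Top}_K(B+Z)]$, where $Z$ is uniform on $[0,\Lambda]^N$. Put $\varepsilon=\ell/\Lambda$.

Fix an epoch and condition on the history before its perturbation is drawn. Let $B$ be the vector of bills at that moment. Let $w_i$ be the total natural cost of the requests for $i$ in this epoch. Let $b_i\in[0,w_i]$ be the conditional expected cost of its misses in the epoch.

Let $\sigma_i$ be the $K$-th largest of $\{B_j+Z_j:j\ne i\}$, and put $y_i=\mathbb P[B_i+Z_i>\sigma_i]$. Then $\sum_iy_i=K$. The variable $Z_i$ is independent of $\sigma_i$ and has density at most $1/\Lambda$. Hence
$$y_i-\varepsilon\le\mathbb P[B_i+Z_i>\sigma_i+\ell]\le y_i,\qquad\mathbb P[B_i+Z_i\ge\sigma_i-\ell]\le y_i+\varepsilon .\tag{9}$$

*Step 1: The saving in one epoch.* Each bill increases by at most $\ell$ in the epoch. If $B_i+Z_i>\sigma_i+\ell$, item $i$ therefore stays in $G$ throughout. It then misses at most once and saves at least $w_i-1$. In all other cases its saving is nonnegative. By (9),
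$$w_i-b_i\ge(y_i-\varepsilon)w_i-y_i .$$
Rearranging and multiplying by $b_i/w_i\le1$ gives
$$y_ib_i\le b_i-\frac{b_i^2}{w_i}+\varepsilon w_i+y_i ,\tag{10}$$
with $0/0=0$.

*Step 2: The potential in one epoch.* Fix any vector $D\in[0,\ell]^N$. For every $Z$,
$$\mathrm{Top}_K(B+D+Z)\le\mathrm{Top}_K(B+Z)+\sum_{i\in G(B+D,Z)}D_i .$$
Membership of $i$ in $G(B+D,Z)$ implies $B_i+Z_i\ge\sigma_i-\ell$. By (9),
$$\Phi(B+D)-\Phi(B)\le\sum_i(y_i+\varepsilon)D_i .\tag{11}$$
Inequality (11) is deterministic and holds for all such $D$. We may therefore substitute the actual random increment of the bills, whose conditional mean is $(b_i)_i$. By (10), the conditional expected increase of $\Phi$ in the epoch is at most
$$\sum_i\Big(b_i-\frac{b_i^2}{w_i}\Big)+2\varepsilon\sum_iw_i+K .$$

*Step 3: Summation.* Index the epochs by $e$. We have $\sum_e\mathbb E[b_i^e]=a_iW_i$ and $\sum_ew_i^e=W_i$. The Cauchy–Schwarz inequality gives $\sum_e\mathbb E[(b_i^e)^2/w_i^e]\ge a_i^2W_i$. Since $\Phi(0)\le K\Lambda$ and $\sum_iW_i\le n$,
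$$\mathbb E[\Phi(B(n))]\le\sum_ia_i(1-a_i)W_i+K\Lambda+2\varepsilon n+K\lceil n/\ell\rceil .$$
By Lemma 2, the left side is at least $K(\lambda-\Lambda-1)$.

Finally, put $Q=(Kn)^{2/3}$. Then $K\Lambda=Q$, $K\le Q$, $\varepsilon n\le2Q$ and $K\lceil n/\ell\rceil\le2Q$. The total error is
$$2K\Lambda+K+2\varepsilon n+K\lceil n/\ell\rceil\le9Q=\Delta_n .\qquad∎$$

## Appendix D: Proof of Lemma 4

By continuity we may assume that all $v_i>0$, so that ties have probability zero.

**The cost bound.** Fix a set $S$ of $h$ items. Put $d=K-h$ and $M=N-h\ge d+1$. Let $Y_1>\dots>Y_M$ be the ordered values of $\{U_jv_j:j\notin S\}$, and put $Y_j=0$ for $j>M$. With $\mu_j=\mathbb E[Y_j]$, we have
$$\sum_{j\notin S}v_j=2\sum_j\mu_j .\tag{12}$$

*Step 1: Reduction to order statistics.* If $i\in S$, only $h-1$ of its competitors lie in $S$. Hence $\tau_i\le Y_{d+1}$ and $f_i(v)\le\mu_{d+1}$.

If $i\notin S$, then $\tau_i\le\tau'_i$, where $\tau'_i$ is the $d$-th largest of $\{U_jv_j:j\notin S,\ j\ne i\}$. For $d=0$ we put $\tau'_i=\infty$. Direct integration shows that, for every fixed $\tau\in[0,\infty]$,
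$$\min\{v_i,\tau\}=\mathbb E\big[2U_iv_i\mathbf 1(U_iv_i<\tau)+\tau\mathbf 1(U_iv_i>\tau)\big],$$
with $\infty\cdot0=0$. Apply this with $\tau=\tau'_i$, which is independent of $U_i$. The event $U_iv_i>\tau'_i$ occurs exactly for the top $d$ items outside $S$, and for those items $\tau'_i=Y_{d+1}$. Summing over all $i$ yields
$$\sum_if_i(v)\le K\mu_{d+1}+2\sum_{j>d}\mu_j .\tag{13}$$

*Step 2: The sequence $(\mu_j)$ is convex.* Fix $2\le j\le M$. Condition on the identity $i$ of the item of rank $j$ and on the values of all other items. Then $Y_j$ is uniform on $[Y_{j+1},\min\{Y_{j-1},v_i\}]$. Its conditional mean is at most $(Y_{j-1}+Y_{j+1})/2$, so $2\mu_j\le\mu_{j-1}+\mu_{j+1}$.

Together with $\mu_M\ge0$, this shows that
$$\alpha_r:=\mu_r-2\mu_{r+1}+\mu_{r+2}\ge0\qquad(1\le r\le M).$$
Summing twice gives $\mu_j=\sum_{r=1}^M\alpha_r(r+1-j)^+$.

*Step 3: Comparison of coefficients.* Substitute this representation. The quantity in (12) becomes $\sum_r\alpha_r\,r(r+1)$. The right side of (13) becomes
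$$\sum_{r>d}\alpha_r\big[K(r-d)+(r-d)(r-d+1)\big]=\sum_{r>d}\alpha_r(r-d)(r+h+1).$$
For $r>d$, taking $m=r+h$ in (1) gives $(r-d)(r+h+1)\le\rho(K,h)\,r(r+1)$. Hence $\sum_if_i(v)\le\rho(K,h)\sum_{j\notin S}v_j$. Choose $S$ optimally.

**The saving bound.** By (3), $\sum_i(v_i-f_i(v))=\mathbb E\sum_{j\in G}v_j$. Fix a $K$-set $S$, and pair the items of $S\setminus G$ with those of $G\setminus S$. For $i\in S\setminus G$, the threshold $\tau_i$ is the smallest value of $U_jv_j$ in $G$. The partner $j$ of $i$ therefore has $v_j\ge\tau_i$. It follows that
$$\mathbb E\sum_{j\in G}v_j\ge\sum_{i\in S}\mathbb E\big[v_i\mathbf 1(U_iv_i>\tau_i)+\tau_i\mathbf 1(U_iv_i<\tau_i)\big].$$
Condition on $\tau_i$ and put $x=\min\{1,\tau_i/v_i\}$. The $i$-th term is at least $v_i(1-x+x^2)\ge3v_i/4$. ∎

## Appendix E: Proof of Lemma 5

Let $J=\lfloor n/L\rfloor\le L$ be the number of complete epochs. Let $w_i^e$ be the total natural cost of the requests for $i$ in epoch $e$, and put
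$$\eta=\max_{i,\ e\le J}|w_i^e/L-v_i| .$$
Each $w_i^e/L$ is an average of $L$ independent $[0,1]$ variables with mean $v_i$. Hoeffding's lemma and the standard bound on sub-Gaussian maxima give $\mathbb E[\eta]\le\sqrt{\log(2NJ)/(2L)}$.

Let $V^e$ and $G^e$ be the scores and the selected set at the start of epoch $e$. An item outside $G^e$ misses on all its requests in that epoch. Thus, under any manipulation, $V^e_j\ge v_j-\eta$ for all $j$ and $2\le e\le J$. With honest providers we also have $V_j^e\le v_j+\eta$.

By (3), $f_i$ is nondecreasing in every coordinate. Adding $\eta$ to all coordinates increases it by at most $\eta$. Therefore
$$f_i(V^e)\ge f_i(v)-\eta\ \text{ always},\qquad f_i(V^e)\le f_i(v)+\eta\ \text{ under honesty}.\tag{14}$$

Let $P_i$ be the total realized cost of item $i$ in the complete epochs that exclude it. This is $L$ times the sum of all scores assigned to $i$ in those epochs. Each of these scores, except the last, is replaced exactly once, at the next epoch that excludes $i$. Hence, on every sample path,
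$$P_i=L\sum_{e=2}^JV_i^e\,\mathbf 1(i\notin G^e)+LV_i^{J+1},$$
where $V_i^{J+1}$ is the score after epoch $J$. The lottery in epoch $e$ is independent of $V^e$, so
$$\mathbb E[P_i]=L\sum_{e=2}^J\mathbb E[f_i(V^e)]+L\,\mathbb E[V_i^{J+1}].\tag{15}$$

We have $n-2L\le(J-1)L\le n$ and $f_i(v)\le1$. Under any manipulation, (14) and (15) give
$$Cost_i\ge\mathbb E[P_i]\ge nf_i(v)-2L-n\mathbb E[\eta]\ge nf_i(v)-\delta_n .$$

With honest providers, $V_i^{J+1}\le1$. The complete epochs that select $i$ contribute at most one miss each, and the final incomplete epoch costs at most $L$. Hence
$$Cost_i\le nf_i(v)+n\mathbb E[\eta]+L+J+L\le nf_i(v)+\delta_n .\qquad∎$$

## Appendix F: Proof of Corollary 1

Item $i$ belongs to $G$ exactly when the items ranked above it have total size at most $K-s_i$. Lowering other bills preserves this condition. The proof of Lemma 1 therefore applies unchanged, and the policy is delay-proof.

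We make three changes in Appendix C.

1. Rank the items other than $i$. Let $\sigma_i$ be the priority of the first one at which their cumulative size exceeds $K-s_i$. Apart from ties, $i\in G$ exactly when $B_i/s_i+Z_i>\sigma_i$. Priorities increase by at most $\ell$ in an epoch, and $\sum_iy_i\le K$. Thus (9) and (10) hold with $B_i/s_i$ in place of $B_i$.

2. Use the potential
$$\Phi(B)=\mathbb E_Z\max\Big\{\sum_iz_i(B_i+s_iZ_i):z\in[0,1]^N,\ \sum_is_iz_i\le K'\Big\}.$$
A maximizer fills the capacity in priority order. An item with $z_i>0$ is preceded by total size at most $K'-1\le K-s_i$, so it belongs to $G$. Hence (11) holds, and $\Phi(0)\le K\Lambda$.

3. Put $\lambda=\mathbb E[\max_iB_i(n)/s_i]$. A pruned item is preceded by items of total size at least $K'$. The argument for Lemma 2 gives $\mathbb E[\Phi(B(n))]\ge K'(\lambda-\Lambda-1)$.

We conclude that
$$K'\lambda\le\sum_ia_i(1-a_i)W_i+\Delta_n,\qquad a_iW_i\le s_i\lambda .$$
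The first two calculations in the proof of Theorem 2 now apply, with $K'$ in place of $K$ and the total size of $S$ in place of $|S|$. ∎
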